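# Reverse-KL Policy Distillation in Polynomial Time: Optimal Guarantees and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

When a student cannot represent its teacher, reverse Kullback–Leibler (KL) distillation can compete with the best student up to a factor $B$, where $B$ is a moment bound that may be as large as the horizon $H$. The estimators known to achieve this search the entire policy class. We determine what is achievable in polynomial time for linear softmax students with $d$ parameters. For bounded logits, the optimal approximation factor is $B\sqrt H$ up to logarithms, which is $B^{3/2}$ when $B\asymp H$.

The upper bound comes from a convex loss that lets the logits along each trajectory move at a linear price. It holds online and offline, for every vocabulary, with estimation error $\widetilde O(Bd/T)$ after $T$ episodes. Improving the factor beyond logarithms is NP-hard for learners that return a member of the class.

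Our main result is that changing the output model does not help. Under the standard conjecture on noisy $k$-XOR, the same lower bound holds for *arbitrary output models* and *arbitrary teacher queries*, unless the learner uses both polynomially more than $d$ queries and a model polynomially larger than $d$. The construction also gives a tight $\Omega(\sqrt H)$ bound in Hellinger distance, where the known lower bound for arbitrary outputs was subpolynomial.

## 1 Introduction

Reverse KL is a common objective for distilling a language model into a smaller one, since it allows the student to drop teacher behaviors that it cannot reproduce (Gu et al., 2024; Agarwal et al., 2024). Liu, Wei, and Zimmert (2026) recently settled the statistical side of this problem. Under a relative second-moment bound $B$, the best approximation factor at the optimal estimation rate is $\Theta(B)$, whether the trajectories come from the student or from the teacher. Their estimators evaluate a clipped, nonconvex loss on every policy, and they show that removing the clipping can raise the factor to $\widetilde\Omega(B^2)$. They ask what computationally efficient learners can achieve.

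The usual testbed for such questions is the class of linear softmax policies (Rohatgi et al., 2025). For this class, Jiang et al. (2026) show that the optimal polynomial-time factor in Hellinger distance is $\Theta(\sqrt H)$ among *proper* learners, which must return a member of the class. They leave unrestricted outputs open. This case matters for distillation, where the aim is a small model and its parameterization is negotiable. A hardness result for proper learning does not say whether an ensemble or a different architecture could remove the loss.

We answer the question of Liu et al. for linear softmax students, and that of Jiang et al. for learners with near-linear sample complexity or near-linear output size. First, we give a convex replacement for the clipped loss that costs a factor $O(\sqrt H)$. It yields efficient offline and online learners (Section 3). Second, we prove that this cost is unavoidable and that it *multiplies* the statistical factor $B$. Neither on-policy interaction nor a different output model of comparable size removes it (Section 4).

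Formally, let $L(\pi)=\mathrm{KL}(P^\pi\|P^{\pi^\star})$ be the sequence-level reverse KL to the teacher $\pi^\star$, and let $L^\star$ be its infimum over the student class. We study guarantees of the form

$$
L(\widehat\pi)\le C_{\rm app}L^\star+C_{\rm est}\frac dT. \tag{1}
$$

Our learners have $C_{\rm est}=\widetilde O(B)$, which is the rate of Liu et al. with $d$ in place of $\log|\Pi|$. Our lower bounds permit $C_{\rm est}$ to be any function of $B$ and $H$. Table 1 lists the results.

**Table 1.** Approximation factors for linear softmax students with binary actions and logits in $[-1,1]$. "Exponent $\gamma$" means that the number of teacher queries *or* the size of the output is at most $d^{\gamma+o(1)}$. The reverse-KL lower bounds hold for $C\log H\le B\le H$.

| Risk | Learner | $C_{\rm app}$ | Hardness assumption | Reference |
|---|---|---|---|---|
| Reverse KL | Unlimited computation | $O(B)$ | | Liu et al. |
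| Reverse KL | Efficient, proper, exponent 1 | $O(B\sqrt H)$ | | Theorems 3.2, 3.3 |
| Reverse KL | Efficient, any output, exponent 1 | $\widetilde\Omega(B\sqrt H)$ | Noisy XOR | Theorem 4.1 |
| Reverse KL | Efficient, proper | $\widetilde\Omega(B\sqrt H)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | Theorem 4.3 |
| Hellinger | Efficient, proper | $\Theta(\sqrt H)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | Jiang et al. |
| Hellinger | Efficient, any output, exponent 1 | $\Omega(\sqrt H)$ | Noisy XOR | Theorem 4.2 |
| Hellinger | Efficient, any output, exponent $\gamma=2,4,8,\dots$ | $\Omega_\gamma(H^{1/(4\gamma-2)})$ | Noisy XOR | Theorem 4.2 |

The last row is not known to be tight. We do not determine the optimal factor when data and model size are both allowed to be large polynomials in $d$.

**Related work.** The closest results are those of Rohatgi et al. (2025) and Jiang et al. (2026). Assuming hardness of learning parities with noise, the former rule out Hellinger factors $\exp(\log^{1-c}\max\{d,H\})$ for arbitrary outputs. To our knowledge, no lower bound polynomial in $H$ was known for such learners. The algorithm of the latter needs only sampled tokens. For binary actions and logits in $[-1,1]$, it already implies an offline reverse-KL factor $O(B_\infty\sqrt H)$ under the likelihood-ratio bound of Assumption 2.2. Our upper bound uses teacher probabilities. In exchange, it holds under the weaker moment condition, handles every vocabulary, depends linearly on the logit range, and extends to student-generated data. Appendix A discusses the sources of our techniques.

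## 2 Problem formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x\wedge y=\min\{x,y\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The squared Hellinger distance is $D_{\rm H}^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We set $\operatorname{sign}(0)=1$.

**Setting.** Following Liu et al., we work in a reward-free Markov decision process (MDP) with horizon $H$, discrete states, and a finite action set $\mathcal A$. A policy $\pi$ induces a law $P^\pi$ on trajectories $(s_1,a_1,\dots,s_H,a_H)$. For $n\le H$, let

$$
K_\pi(s_{1:n})=\sum_{h=1}^n\mathrm{KL}\big(\pi_h(\cdot\mid s_h)\,\|\,\pi^\star_h(\cdot\mid s_h)\big).
$$

Without an argument, $K_\pi$ refers to the full trajectory, so $L(\pi)=\mathbb E_{P^\pi}[K_\pi]$. The student class is $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where

$$
\pi_{\theta,h}(a\mid s)\propto\exp\langle\theta,\phi_h(s,a)\rangle .
$$

The features $\phi_h(s,a)\in\mathbb R^d$ are known, and $\Theta$ is compact and convex. We assume that for some $R\ge1$,

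$$
\|\theta\|_\phi:=\sup_{h,s,a}|\langle\theta,\phi_h(s,a)\rangle|\le R\qquad\text{for all }\theta\in\Theta .
$$

We often write $\theta$ in place of $\pi_\theta$. In statements about running time, $\Theta$ is a rational polytope. Our algorithms run in time polynomial in $d,H,|\mathcal A|,R,T$ and the bit lengths of their inputs.

**Observation models.** An *offline* learner receives $T$ independent teacher trajectories. An *online* learner chooses a student in each of $T$ rounds and runs it for one episode. Our upper bounds use *full feedback*, which shows $\pi_h^\star(\cdot\mid s_h)$ at every visited state. With binary actions, this is the same as seeing the teacher's probability of the observed action.

**Boundedness assumptions.** We use the two conditions of Liu et al.

**Assumption 2.1 (Relative second moment).** For some $B\ge1$ and all $\pi\in\Pi$, $\mathbb E_{P^\pi}[K_\pi^2]\le B\,L(\pi)<\infty$.

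**Assumption 2.2 (Likelihood ratio).** For some $B_\infty>1$, all $\pi\in\Pi$, and all trajectories $\tau$, $P^\pi(\tau)\le e^{B_\infty}P^{\pi^\star}(\tau)$.

Our upper bounds need only Assumption 2.1, and our hard instances for reverse KL satisfy both. Since softmax policies have full support, Assumption 2.1 forces the teacher to have full support at every reachable state. Define the clipped risks

$$
\overline L(\pi)=\mathbb E_{P^\pi}[1\wedge K_\pi],\qquad M(\pi)=\mathbb E_{P^{\pi^\star}}[1\wedge K_\pi].
$$

The following facts concern one policy at a time, so they apply to infinite classes.

**Lemma 2.1 (Liu et al., 2026, Lemmas B.1, D.1, D.2).** *Assumption 2.2 implies Assumption 2.1 with $B=4(B_\infty+1)$. Under Assumption 2.1, every $\pi\in\Pi$ satisfies $M(\pi)\asymp\overline L(\pi)$ and $\overline L(\pi)\le L(\pi)\le2B\,\overline L(\pi)$.*

**Efficient learners.** The lower bounds allow much stronger learners than the observation models above.

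- The parameters $H,R,B$ are fixed. The learner is given the MDP, the features, and $\Theta$ explicitly. It is *efficient* if it runs in time polynomial in their size. The degree may depend on $H,R,B$.
- It may query the teacher's distribution at any state. An online or offline episode can be simulated with $H$ queries.
- It outputs a bit string. From this string, a fixed polynomial-time procedure samples trajectories of $\widehat\pi$ from any given initial state. The procedure may use the MDP and the features, but not the teacher.

The learner *achieves* $C_{\rm app}=C_{\rm app}(H,R,B)$ if, on every instance, $L(\widehat\pi)\le C_{\rm app}L^\star+10^{-3}$ with probability at least $3/4$. The definition for Hellinger distance replaces $L(\pi)$ by $D^2_{\rm H}(P^\pi,P^{\pi^\star})$.

The learner has *exponent* $\gamma$ if, as $d\to\infty$, it always makes at most $d^{\gamma+o(1)}$ queries or it always outputs at most $d^{\gamma+o(1)}$ bits. A guarantee of the form (1) with $C_{\rm est}=f(H,R,B)\operatorname{polylog}(dT)$ gives a learner of exponent 1, for any function $f$.

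## 3 Efficient learning with a convex loss

Throughout this section, let

$$
\kappa=R\sqrt H+\log|\mathcal A| .
$$

### 3.1 Replacing clipping by a logit slack

Clipping limits the influence of trajectories that the best student fits poorly. A convex loss cannot level off in this way, but it can grow slowly. A logit error of $1/\sqrt H$ at every token can already make $K_\theta$ of order one. We therefore want a loss that follows $K_\theta$ up to this scale and grows linearly beyond it.

The local reverse KL is built from $f(x)=xe^x-e^x+1$, since $\mathrm{KL}(p\|p')=\sum_ap'_af(\log(p_a/p'_a))$. The function $f$ is not convex, so we use

$$
\psi(x)=\begin{cases}xe^x-e^x+1,&x\ge0,\\ e^x-1-x,&x<0.\end{cases}
$$

Given states $s_{1:n}$, write $\pi^\star_{ha}=\pi^\star_h(a\mid s_h)$ and $\rho_{ha}(\theta)=\langle\theta,\phi_h(s_h,a)\rangle-\log\pi^\star_{ha}$. The *slack loss* is

$$
\ell(\theta;s_{1:n})=\inf_{c\in\mathbb R^n,\;u\in\mathbb R^{n\times\mathcal A}}\Big\{\sqrt H\,\|u\|_\infty+\sum_{h=1}^n\sum_{a}\pi^\star_{ha}\,\psi\big(\rho_{ha}(\theta)-c_h-u_{ha}\big)\Big\}. \tag{2}
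$$

The shifts $c_h$ account for softmax normalization. The slack $u$ moves the logits along the trajectory, and only its largest entry is charged.

**Lemma 3.1 (Comparison inequality).** *The loss $\ell(\cdot\,;s_{1:n})$ is convex and $\sqrt H$-Lipschitz in $\|\cdot\|_\phi$. For all $\theta,\vartheta\in\Theta$,*

$$
\ell(\theta;s_{1:n})-\ell(\vartheta;s_{1:n})\ \ge\ \tfrac1{30}\big(1\wedge K_\theta(s_{1:n})\big)-3\kappa\big(1\wedge K_\vartheta(s_{1:n})\big). \tag{3}
$$

### 3.2 Offline learning from teacher trajectories

The offline learner solves a single convex program to additive error one:

$$
\widehat\theta\approx\operatorname*{arg\,min}_{\theta\in\Theta}\ \sum_{t=1}^T\ell(\theta;s^\star_{t,1:H}). \tag{4}
$$

**Theorem 3.2 (Offline guarantee).** *Under Assumption 2.1, the estimator (4) is computable in polynomial time and satisfies*

$$
\mathbb E\big[L(\widehat\theta)\big]\lesssim B\Big[\kappa L^\star+\frac{d\log(3RHT)}T\Big]. \tag{5}
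$$

Summing (3) over the sample shows that (4) minimizes the clipped objective of Liu et al. up to a factor $90\kappa$. A covering argument then gives (5). The factor $\kappa$ multiplies only the comparator's loss, so it does not enter the estimation term.

### 3.3 Online learning from student trajectories

A poor student may spend its episodes at states where the best student has a large loss. We remove these states by cutting each rollout once it has become much more likely under the student than under the teacher.

**Algorithm 1: Online learning from stopped rollouts.**

1. For $t=1,\dots,T$:
   - Let $w_t$ be the distribution on $\Theta$ with density proportional to $\exp(-\sum_{t'<t}\ell_{t'}(\theta))$.
   - Choose $\theta_t\in\Theta$ such that every closed halfspace containing $\theta_t$ has $w_t$-mass at least $1/4$. An approximate mean of $w_t$ has this property.
   - Run $\pi_{\theta_t}$ for one episode. Let $\sigma_t$ be the first $h$ with $\prod_{j\le h}\frac{\pi_{\theta_t,j}(a_j\mid s_j)}{\pi^\star_j(a_j\mid s_j)}>e^2$, or $H$ if there is none.
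   - Set $\ell_t(\theta)=\ell(\theta;s_{1:\sigma_t})$.
2. Return $\widehat\theta$ drawn uniformly from $\theta_1,\dots,\theta_T$.

**Theorem 3.3 (Online guarantee).** *Under Assumption 2.1, Algorithm 1 has a randomized polynomial-time implementation that satisfies (5).*

**Corollary 3.4 (High probability).** *Under Assumption 2.1, in either observation model, there is an efficient proper learner that satisfies, with probability at least $1-\delta$,*

$$
L(\widehat\theta)\lesssim B\Big[\kappa L^\star+\frac{d\log(3RHT)\log^2(2/\delta)}T\Big].
$$

Appendix B proves the results of this section.

## 4 Computational limits

### 4.1 Lower bounds

There are known obstacles to basing hardness for arbitrary outputs on NP-hardness (Applebaum et al., 2008). We use the noisy $k$-XOR conjecture, also called sparse LPN.

**Assumption 4.1 (Noisy $k$-XOR).** Fix $k\ge3$, $\epsilon>0$, and $\nu\in(0,1/2)$. Let $m=\lceil n^{k/2-\epsilon}\rceil$, and let $I_1,\dots,I_m$ be independent uniform $k$-subsets of $[n]$. No randomized polynomial-time algorithm, given $(I_i,y_i)_{i\le m}$, distinguishes the following cases with constant advantage.

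- *Null:* the $y_i\in\{\pm1\}$ are independent and uniform.
- *Planted:* $x\in\{\pm1\}^n$ is uniform, and $y_i=\prod_{v\in I_i}x_v$, with each label flipped independently with probability $\nu$.

This family of assumptions goes back to Feige (2002) and Alekhnovich (2003). Polynomial-time algorithms are known at $\widetilde O(n^{k/2})$ equations (Allen et al., 2015), and sum-of-squares lower bounds hold at $n^{k/2-\epsilon}$ (Schoenebeck, 2008; Kothari et al., 2017). We use only $\epsilon=1/4$.

**Theorem 4.1 (Reverse KL, arbitrary outputs).** *Suppose Assumption 4.1 holds. For each $\gamma\in\{1,2,4,\dots\}$ there are $c,C>0$ with the following property. Let $H\ge2$, $R\ge1$, and $C\log(RH)\le B\le H$. Consider instances with binary actions that satisfy Assumptions 2.1 and 2.2 with $B_\infty=B$. If an efficient learner of exponent $\gamma$ achieves $C_{\rm app}$ on these instances, then*

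$$
C_{\rm app}\ \ge\ \frac{cB}{\log(RH)}\left(\frac{R\sqrt H}{\sqrt{\log(RH)}}\right)^{1/(2\gamma-1)} .
$$

At $\gamma=1$, this matches Corollary 3.4 simultaneously in $B$, $R$, and $H$, up to a factor $\log^{3/2}(RH)$.

**Theorem 4.2 (Hellinger distance, arbitrary outputs).** *Suppose Assumption 4.1 holds. For each $\gamma\in\{1,2,4,\dots\}$ there are $c,C>0$ such that, for $H\ge C$ and $R\ge1$, every efficient learner of exponent $\gamma$ has Hellinger approximation factor*

$$
C_{\rm app}\ge c\,(R\sqrt H)^{1/(2\gamma-1)} .
$$

*The hard instances have binary actions, $\Theta=[-1,1]^d$, and $\|\phi_h(s,a)\|_1\le R$.*

For $R=1$, these instances lie in the model of Jiang et al. (2026). Their learner has exponent 1 and factor $O(\sqrt H)$, so Theorem 4.2 is tight up to a constant at $\gamma=1$. Moreover, a learner running in time $\operatorname{poly}(d,H)$ has some fixed exponent. Hence no such learner achieves a factor $H^{o(1)}$.

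For proper learners, which are the ones studied by Liu et al., a worst-case assumption suffices.

**Theorem 4.3 (Reverse KL, proper learners).** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then the bound of Theorem 4.1 for $\gamma=1$ holds for every efficient learner that returns $\widehat\theta\in\Theta$, even if it is given the teacher explicitly.*

We describe the two ingredients next. Appendix C contains the complete proofs.

### 4.2 Parity at half the degree

We turn each XOR equation into a prompt, on which the teacher's tokens lean toward the label by about $1/\sqrt H$. The student has one parameter for each monomial of degree at most $r$ in the hidden assignment, so $d\approx n^r$. To fit the teacher, the student needs a polynomial with three properties.

1. Its degree is *less than* $k/2$, so that there are many more prompts than parameters.
2. It equals the parity exactly, except on a fraction $\eta$ of inputs.
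3. Its coefficients have total absolute value $O(\sqrt H)$, so that the logits stay bounded.

The resulting lower bound is of order $1/\eta$. A polynomial of degree less than $k$ is orthogonal to the parity, which forces $\eta\gtrsim1/\sqrt H$. A tight result therefore needs a polynomial that is extremal up to a constant.

For three signs, $w_1w_2w_3=-(w_1+w_2+w_3)$ unless all three are equal. Hamming codes extend this identity to arbitrarily small $\eta$, with all three properties. Iterating it handles larger exponents.

**Lemma 4.4.** *Let $q\ge32$ be a power of two, let $j\ge1$, and let $\gamma=2^{j-1}$. There are integers $k,r$ with $2\gamma r<k<4\gamma r$ and a polynomial $p(w)=\sum_{|U|\le r}c_U\prod_{v\in U}w_v$ on $\{\pm1\}^k$ such that, with $\chi(w)=\prod_{v\le k}w_v$ and $w$ uniform,*

$$
\sum_U|c_U|\le q^{2\gamma-1},\qquad\mathbb P\{p(w)\ne\chi(w)\}\le\frac jq,\qquad p(w)-\chi(w)\in q\mathbb Z\ \text{ for all }w .
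$$

In the planted case, some student then matches the teacher on all but an $O(1/q)$ fraction of prompts. A learner with a small factor must predict most labels. In the null case, this is impossible with few queries or with a short output.

### 4.3 From prediction errors to reverse KL

For reverse KL, a learner that does not know the label should pay $\Omega(B)$. If the best student also paid $B$ on its exceptional prompts, the factor $B$ would cancel. The teacher cannot exempt these prompts, because the reduction does not know which ones they are.

The last property in Lemma 4.4 resolves this. Whenever the polynomial is wrong, it is *large*, so the student's own tokens reveal the error at a KL cost of $O(\log(RH))$. The MDP then enters a short recovery phase. There the student writes down a few low-degree monomials whose product is the label. A final phase charges $\Omega(B)$ for a wrong label.

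The best student thus pays a logarithmic cost on an $O(1/q)$ fraction of prompts, while a policy that cannot predict labels pays $\Omega(B)$ on average. The ratio is $\widetilde\Omega(Bq)$.

## 5 Conclusion

For linear softmax students with bounded logits, polynomial-time reverse-KL distillation costs a factor $\widetilde\Theta(\sqrt H)$ beyond the factor $B$ attainable with unlimited computation. One convex loss attains this cost online and offline. Under the noisy XOR conjecture, it cannot be reduced by teacher queries or by a different output model while data or model size stays near-linear in $d$.

The main open case is that of learners with polynomially more data and polynomially larger outputs. Our exponent decreases with $\gamma$, and Proposition C.2 shows that every polynomial of the kind used in Lemma 4.4 suffers some such decrease. Efficient learning from the probability of the sampled action alone, with a large vocabulary, is also not covered by our upper bounds.

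# Appendices

## A Related work

**Misspecified sequence models.** Rohatgi et al. (2025) prove an $\Omega(H)$ barrier for next-token objectives in Hellinger distance, and they trade computation for accuracy with an improper kernel method. Their hardness result permits factors that grow with $d$ and rests on a different assumption, so Theorem 4.2 does not subsume it. Jiang et al. (2026) reduce from Label Cover, and their lower bound also covers mixtures that draw a parameter independently of the prompt. Theorem 4.3 shares their idea of detecting a fractional solution through a logit error of order $1/\sqrt H$. The additional factor $B$ comes from our recovery phase. For forward KL, Xu et al. (2026) obtain a horizon-free approximation factor from the cross-entropy loss.

**Hardness of improper learning.** Distinguishing a nearly realizable sample from random labels is the method of Daniely, Linial, and Shalev-Shwartz (2013, 2014). The first of these papers gives a tradeoff between sample size and running time for halfspaces over 3-sparse vectors. Daniely (2016) combines random XOR with a low-degree polynomial that equals the parity on most inputs, obtained by interpolation on the middle Hamming weights. We follow this template with a different polynomial, whose coefficient norm is inversely proportional to its error when $\gamma=1$. The identity behind it is Poisson summation for the Hamming code.

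**Convex and online methods.** The slack in (2) is a sequence-level form of the mean-shift representation of Huber's loss (Huber, 1964; She and Owen, 2011). Algorithm 1 reduces imitation to online learning, as DAgger does (Ross et al., 2011). Playing the center of a log-concave density follows Bertsimas and Vempala (2004) and Paes Leme et al. (2022). The decomposition of the clipped loss into increments, used in Lemma B.2, is from Liu et al. (2026).

## B Upper bounds

### B.1 The slack loss

**Lemma B.1.** *The function $\psi$ is convex, and*

$$
f(x)\le\psi(x)\le(1+\max\{-x,0\})\,f(x),\qquad f(x+v)\le15\big(f(x)+v^2\big)\quad\text{for }|v|\le1 .
$$

*Proof.* The derivative of $\psi$ is $e^x-1$ for $x<0$ and $xe^x$ for $x\ge0$. It is continuous and increasing, so $\psi$ is convex. For $x=-y<0$,

$$
f(x)=\int_0^yve^{-v}\,dv\le\int_0^y(1-e^{-v})\,dv=\psi(x),
$$

and $(1+y)f(x)-\psi(x)=2-e^{-y}(2+2y+y^2)\ge0$.

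For the last claim, the standard inequality $(e^{x/2}-1)^2\le f(x)$ gives $|e^x-1|\le f+2\sqrt f$. Since $f'=f+e^x-1$, we get $|f'|\le2\sqrt f\,(1+\sqrt f)$. Thus $\log(1+\sqrt f)$ is 1-Lipschitz. For $|v|\le1$, this gives $\sqrt{f(x+v)}\le e\sqrt{f(x)}+(e-1)|v|$. Square both sides and use $2e^2<15$. ∎

*Proof of Lemma 3.1.* We suppress $s_{1:n}$. The objective in (2) is nonnegative and jointly convex in $(\theta,c,u)$, so $\ell$ is convex. If $(c,u)$ is used for $\vartheta$, then $(c,u+\rho(\theta)-\rho(\vartheta))$ gives the same arguments of $\psi$ for $\theta$. This proves the Lipschitz bound.

*A lower bound for every shift.* Fix $c$. Let $k_h$ be the local reverse KL of $\pi_\theta$ at $s_h$, and let $Z_h=\sum_a\pi^\star_{ha}e^{\rho_{ha}(\theta)-c_h}$. Then $\pi^\star_{ha}e^{\rho_{ha}(\theta)-c_h}=Z_h\pi_{\theta,h}(a\mid s_h)$, so

$$
\sum_a\pi^\star_{ha}f(\rho_{ha}(\theta)-c_h)=Z_hk_h+Z_h\log Z_h-Z_h+1\ge1-e^{-k_h}.
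$$

The inequality follows by minimizing over $Z_h>0$. Since $\sum_h(1-e^{-k_h})\ge1-e^{-K_\theta}\ge\frac12(1\wedge K_\theta)$,

$$
1\wedge K_\theta\le2\sum_{h,a}\pi^\star_{ha}f(\rho_{ha}(\theta)-c_h)\qquad\text{for every }c. \tag{6}
$$

*The loss dominates the clipped KL.* Let $(c,u)$ have objective value $V$ in (2). If $V\le1$, then $\|u\|_\infty\le1$ and $H\|u\|_\infty^2\le\sqrt H\|u\|_\infty$. By (6) and Lemma B.1,

$$
1\wedge K_\theta\le30\Big(\sum_{h,a}\pi^\star_{ha}\psi(\rho_{ha}(\theta)-c_h-u_{ha})+H\|u\|_\infty^2\Big)\le30V .
$$

The same bound is trivial if $V>1$. Hence $\ell(\theta)\ge\frac1{30}(1\wedge K_\theta)$.

*The comparator.* For $\vartheta$, take $u=0$ and let $c_h$ be the log-partition function of $\pi_\vartheta$ at $s_h$. The arguments of $\psi$ are then $\log(\pi_{\vartheta,h}(a\mid s_h)/\pi^\star_{ha})\ge-2R-\log|\mathcal A|$. Lemma B.1 gives

$$
\ell(\vartheta)\le(1+2R+\log|\mathcal A|)K_\vartheta\le3\kappa K_\vartheta .
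$$

This proves (3) when $K_\vartheta\le1$. When $K_\vartheta>1$, the Lipschitz bound gives $\ell(\theta)-\ell(\vartheta)\ge-2R\sqrt H\ge\frac1{30}-3\kappa$, which again implies (3). ∎

We record one more consequence. Apply (6) with $c$ equal to the log-partition functions of $\vartheta$, and then apply Lemma B.1. This gives

$$
1\wedge K_\theta\le30\big((1\wedge K_\vartheta)+H\|\theta-\vartheta\|_\phi^2\big)\qquad\text{if }\|\theta-\vartheta\|_\phi\le1 . \tag{7}
$$

### B.2 Offline learning

*Proof of Theorem 3.2.* The infimum in (2) is unchanged if $|c_h|$ and $|u_{ha}|$ are restricted to be at most $2(R+\max_{h,a}\log(1/\pi^\star_{ha}))$. Thus (4) is a convex program over an explicit bounded set, and the ellipsoid method solves it in polynomial time.

Fix $\vartheta\in\Theta$ and let $X_t(\theta)=1\wedge K_\theta(s^\star_{t,1:H})$. Summing (3) gives

$$
\sum_tX_t(\widehat\theta)\le90\kappa\sum_tX_t(\vartheta)+30 . \tag{8}
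$$

Let $\mathcal N\subseteq\Theta$ be a net of radius $(HT)^{-1/2}$ in $\|\cdot\|_\phi$. By the volume bound, we can take $|\mathcal N|\le(1+2R\sqrt{HT})^d$. Since $e^{-x}\le1-x/2$ on $[0,1]$, each fixed $\theta$ satisfies $\mathbb E\exp\big(\frac T2M(\theta)-\sum_tX_t(\theta)\big)\le1$. Jensen's inequality then yields

$$
\mathbb E\max_{\theta\in\mathcal N}\Big\{\frac T2M(\theta)-\sum_tX_t(\theta)\Big\}\le\log|\mathcal N|\le d\log(3RHT). \tag{9}
$$

Let $\theta'\in\mathcal N$ be nearest to $\widehat\theta$. Applying (7) in both directions gives

$$
M(\widehat\theta)\le30\big(M(\theta')+1/T\big),\qquad\sum_tX_t(\theta')\le30\Big(\sum_tX_t(\widehat\theta)+1\Big).
$$

Combining these with (8) and (9), we obtain $\mathbb E[M(\widehat\theta)]\lesssim\kappa M(\vartheta)+d\log(3RHT)/T$. By Lemma 2.1, after taking the infimum over $\vartheta$,

$$
\mathbb E\big[\overline L(\widehat\theta)\big]\lesssim\kappa L^\star+\frac{d\log(3RHT)}T. \tag{10}
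$$

The bound $L\le2B\overline L$ gives (5). ∎

An exact minimizer of $\sum_tX_t$ satisfies (8) without the factor $\kappa$. The same proof therefore extends the $O(B)$ guarantee of Liu et al. to the class $\Pi$, as stated in Table 1.

### B.3 Online learning

**Lemma B.2 (Stopped rollouts).** *Let the trajectory be drawn from $\pi_\theta$, and let $\sigma$ be the stopping index in Algorithm 1. For every $\vartheta\in\Theta$,*

$$
\mathbb E[1\wedge K_\vartheta(s_{1:\sigma})]\le e^2M(\vartheta),\qquad\mathbb E[1\wedge K_\theta(s_{1:\sigma})]\ge\tfrac12\overline L(\theta).
$$

*Proof.* Let $\xi_h=(s_1,a_1,\dots,s_h)$. The event $\{\sigma\ge h\}$ is determined by $\xi_h$, and on this event $P^{\pi_\theta}(\xi_h)\le e^2P^{\pi^\star}(\xi_h)$. Define the increments $\Delta_h=(1\wedge K_\vartheta(s_{1:h}))-(1\wedge K_\vartheta(s_{1:h-1}))\ge0$. Then

$$
\mathbb E[1\wedge K_\vartheta(s_{1:\sigma})]=\sum_h\mathbb E_{P^{\pi_\theta}}[\Delta_h\mathbf 1\{\sigma\ge h\}]\le e^2\sum_h\mathbb E_{P^{\pi^\star}}[\Delta_h]=e^2M(\vartheta).
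$$

For the second claim, let $V=\mathbb E[1\wedge K_\theta(s_{1:\sigma})]$ and

$$
Y=\sum_h\mathbf 1\{\sigma\ge h,\ K_\theta(s_{1:h})<1\}\,\log\frac{\pi_{\theta,h}(a_h\mid s_h)}{\pi^\star_h(a_h\mid s_h)} .
$$

Each indicator is determined by $\xi_h$. Conditioning step by step gives $\mathbb E[e^{-Y}]=1$. It also shows that $\mathbb E[Y]$ is the expected sum of the local KL terms selected by the indicators, which is at most $V$.

The function $y+e^{-y}-1$ is nonnegative and exceeds one for $y>2$. Hence $\mathbb P\{Y>2\}\le V$. If $1\wedge K_\theta(s_{1:H})$ differs from $1\wedge K_\theta(s_{1:\sigma})$, then $\sigma<H$ and $K_\theta(s_{1:\sigma})<1$. In that case $Y$ is the log-likelihood ratio of the first $\sigma$ actions, so $Y>2$. Therefore $\overline L(\theta)\le V+\mathbb P\{Y>2\}\le2V$. ∎

*Proof of Theorem 3.3.* Volumes and densities are taken in the affine hull of $\Theta$.

*Implementation.* The density $w_t$ is log-concave, and its logarithm varies by at most $2R\sqrt H\,T$ over $\Theta$. It can be evaluated up to normalization by solving (2). Such a density can be sampled to inverse-polynomial total variation error in polynomial time (Lovász and Vempala, 2006).

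We use two facts from Lovász and Vempala (2007). Every closed halfspace containing the mean of a log-concave law has mass at least $1/e$. A one-dimensional log-concave density of unit variance is bounded by one. Since $1/e-1/10>1/4$, any point within Mahalanobis distance $1/10$ of the mean is a valid $\theta_t$.

By Markov's inequality, the average of $100dT^2$ independent samples is such a point with probability at least $1-T^{-2}$. Allowing for sampling error, all $T$ choices are valid with probability at least $1-2/T$.

*Potential argument.* Fix $\vartheta\in\Theta$. Let $X_t(\theta)=1\wedge K_\theta(s_{t,1:\sigma_t})$ and $g_t(\theta)=\ell_t(\theta)-\ell_t(\vartheta)$. Let $\Phi_t$ be the average of $\exp(-\sum_{t'\le t}g_{t'})$ over $\Theta$, so that $\Phi_0=1$.

By (3), $g_t\ge-3\kappa X_t(\vartheta)$ on $\Theta$. By convexity, there is a closed halfspace containing $\theta_t$ on which

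$$
g_t\ge g_t(\theta_t)\ge\tfrac1{30}X_t(\theta_t)-3\kappa X_t(\vartheta).
$$

If $\theta_t$ is valid, it follows that

$$
\frac{\Phi_t}{\Phi_{t-1}}=\mathbb E_{w_t}[e^{-g_t}]\le e^{3\kappa X_t(\vartheta)}\Big(1-\frac{1-e^{-X_t(\theta_t)/30}}4\Big)\le\exp\Big(3\kappa X_t(\vartheta)-\frac{X_t(\theta_t)}{240}\Big).
$$

Put $\lambda=1/(2R\sqrt H\,T)$. The set $\vartheta+\lambda(\Theta-\vartheta)\subseteq\Theta$ has relative volume at least $\lambda^d$. On this set, $\sum_tg_t\le1$ by the Lipschitz bound. Hence $\Phi_T\ge\lambda^d/e$. When all choices are valid, we conclude that

$$
\sum_tX_t(\theta_t)\le240\Big(3\kappa\sum_tX_t(\vartheta)+d\log\frac1\lambda+1\Big).
$$

The left side never exceeds $T$, so invalid choices add at most $2$ to its expectation. Take expectations and apply Lemma B.2 in each round, conditionally on $\theta_t$ and the past. This gives

$$
\frac1T\sum_t\mathbb E\big[\overline L(\theta_t)\big]\lesssim\kappa M(\vartheta)+\frac{d\log(3RHT)}T .
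$$

Lemma 2.1 now gives (10) and (5). ∎

*Proof of Corollary 3.4.* Let $n_0=\lceil\log_2(2/\delta)\rceil$ and $T'=\lfloor T/(2n_0)\rfloor$. If $T'=0$, the claim follows from $L\le2B$. Otherwise, run $n_0$ independent copies of the learner with $T'$ episodes each. By Markov's inequality, with probability at least $1-\delta/2$, some output has clipped risk at most twice the bound (10) for $T'$ episodes.

Evaluate each output by its average of $1\wedge K$ over $T'$ fresh episodes. Use its own rollouts online and teacher trajectories offline. Return the output with the smallest average. By multiplicative Chernoff bounds, with probability at least $1-\delta/2$, every average is within a factor two of its mean, up to an additive $O(\log(4n_0/\delta)/T')$. These means are $\overline L$ online and $M\asymp\overline L$ offline. The bound $L\le2B\overline L$ completes the proof. ∎

## C Lower bounds

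### C.1 The polynomial

*Proof of Lemma 4.4.* *One round.* Let $Q=2^l\ge4$. Take independent uniform signs $w_u$ indexed by the nonzero $u\in\mathbb F_2^l$, and let $\chi$ be their product. For $v\in\mathbb F_2^l$, put $\eta_v=\prod_{u:\,u\cdot v=1}w_u$.

The map $v\mapsto\eta_v$ is a character of $\mathbb F_2^l$. Hence $\sum_v\eta_v=Q\,\mathbf 1_E$, where $E$ is the event that $\eta_v=1$ for each of the $l$ standard basis vectors $v$. For such a vector $v$, the sign $w_v$ occurs in $\eta_v$ and in none of the other $l-1$ products. Therefore $\mathbb P(E)=1/Q$. Multiplying by $\chi$ and separating the term $v=0$ gives

$$
-\sum_{v\ne0}\ \prod_{u\ne0:\ u\cdot v=0}w_u\ =\ \chi-Q\,\chi\,\mathbf 1_E . \tag{11}
$$

The left side has $Q-1$ monomials, each containing $Q/2-1$ of the $Q-1$ signs.

*Iteration.* Let $Q_i=q^{2^{i-1}}$ for $i\in[j]$, and let $k=\prod_i(Q_i-1)$. Start from the parity of $k$ variables. Before round $i$, we have a signed sum of $\prod_{i'<i}(Q_{i'}-1)\le Q_i/q$ monomials, counted with multiplicity. Each has degree

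$$
\prod_{i'<i}(Q_{i'}/2-1)\prod_{i'\ge i}(Q_{i'}-1).
$$

Split each monomial into $Q_i-1$ blocks of equal size. The block products are independent uniform signs. Replace the monomial by the left side of (11), with $Q=Q_i$, applied to these products.

Each replacement changes the value by a multiple of $Q_i$, and hence of $q$. The change is nonzero with probability $1/Q_i$. By a union bound, round $i$ changes the value with probability at most $1/q$.

After $j$ rounds, there are $k\le q^{2^j-1}$ signed monomials, each of degree $r=\prod_i(Q_i/2-1)$. Finally,

$$
\frac kr=2^j\prod_i\Big(1+\frac1{Q_i-2}\Big)\in(2^j,2^{j+1}).\qquad∎
$$

### C.2 A three-phase MDP

In all hard instances, $\mathcal A=\{\pm1\}$, and a state consists of a prompt and the tokens generated so far. A token with *logit* $z$ equals $a$ with probability $e^{az}/(2\cosh z)$, so its mean is $\tanh z$. A student logit $\langle\theta,\varphi\rangle$ corresponds to the features $\phi_h(s,a)=a\varphi$.

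*MDP and policy class.* Fix an integer $J\ge1$ and set

$$
\Lambda=\lceil2\log(RH)\rceil,\quad N=\lfloor H/3\rfloor,\quad\beta=4\sqrt{\Lambda/N},\quad b=\lfloor B/32\rfloor,\quad W=(1500+9J)\Lambda .
$$

Assume $C\log(RH)\le B\le H$, with $C$ large in terms of $J$. Then $W\le B/16$, $b\ge B/64\ge1$, and $16\beta\le1$. By increasing $C$, we can make $\beta$ smaller than any given constant.

Each prompt has a label $y\in\{\pm1\}$, a linear score $z(\theta)\in[-R,R]$, and linear auxiliary scores $z_1(\theta),\dots,z_J(\theta)\in[-1,1]$. One coordinate $\theta_0\in[-1,1]$ is shared by all prompts. An episode has three phases.

| Phase | Length | Student logit | Teacher logit |
|---|---|---|---|
| Vote | At most $N$ | $z(\theta)$ | $\beta y$ |
| Recovery (only after an alarm) | $J$ blocks of $8\Lambda+1$ | $z_l(\theta)$ in block $l$ | $0$ |
| Answer | $b$ | $\omega\,\theta_0$ | $y$ |

Let $S_t$ be the sum of the first $t$ tokens. The vote ends with an *alarm* at the first $t\le N$ for which $|S_t|\ge30\sqrt{\Lambda t}$. If there is no alarm, the *verdict* is $\omega=\operatorname{sign}(S_N)$. After an alarm, $\omega$ is the product of the majorities of the $J$ recovery blocks.

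The phases use at most $N+W+b\le H$ steps. All remaining tokens have logit zero under both policies. The transitions and the features do not depend on the labels.

Let $\widehat y$ be a uniformly chosen token from the answer phase. Let $L_i(\theta)$ be the reverse KL conditional on prompt $i$.

**Lemma C.1.** *For every choice of labels, Assumptions 2.1 and 2.2 hold with parameters $B$ and $B_\infty=B$, and $L_i(\theta)\le B$. If $\theta_0=1$, the following hold for each prompt $i$.*

1. *If $z(\theta)=\beta y$, then $L_i(\theta)\le(RH)^{-2}$.*
2. *If $|z(\theta)|\ge16\beta$ and the $z_l(\theta)$ are signs with product $y$, then $L_i(\theta)\le W+1$.*
3. *If $-7\beta\le y\,z(\theta)\le-\beta$, then $L_i(\theta)\ge3b/4$.*

*Moreover, every policy $\pi$, whether or not it lies in $\Pi$, satisfies*

$$
L(\pi)\le b/32\quad\Longrightarrow\quad\mathbb E_{P^\pi}[y\widehat y]\ge1/2. \tag{12}
$$

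*Proof.* *Boundedness.* Suppose the vote has length $t$ and sum $S$. There was no earlier alarm, so $|S|\le31\sqrt{\Lambda t}$. The log-likelihood ratio of the vote is

$$
(zS-t\log\cosh z)+(t\log\cosh\beta-\beta yS).
$$

The supremum of the first term over $z$ is $t\,\mathrm{KL}\big(\mathrm{Ber}(\frac{1+S/t}2)\|\mathrm{Ber}(\frac12)\big)\le S^2/t$. The second term is at most $t\beta^2/2+\beta|S|\le t\beta^2+S^2/(2t)$. Their sum is at most $(\frac32\cdot31^2+16)\Lambda\le1500\Lambda$.

Each recovery token adds at most $\log2$, so the first two phases contribute at most $W$. Each answer token adds at most $2$. The total is at most $W+2b\le B/8$. This gives Assumption 2.2 and $L_i\le B$. Since $4(B/8+1)\le B$, Lemma 2.1 gives Assumption 2.1.

*Typical behavior.* For the analysis, draw all $N$ vote tokens and all recovery tokens in advance. By Hoeffding's inequality, except with probability $2Ne^{-2\Lambda}$,

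$$
|S_t-t\tanh z|<2\sqrt{\Lambda t}\qquad\text{for all }t\le N. \tag{13}
$$

If $z_l\in\{\pm1\}$, then the majority of block $l$ equals $z_l$ except with probability $e^{-2\Lambda}$, because $\tanh1>3/4$. The total failure probability is at most $\delta_0=H(RH)^{-4}$. Note that $\delta_0\le1/2$ and $\delta_0B\le(RH)^{-2}$.

We use $x/2\le\tanh x\le x$ on $[0,1]$. Under (13), three implications hold.

- If $|z|\le7\beta$, then $|S_t|<(28+2)\sqrt{\Lambda t}$ for all $t\le N$, so there is no alarm.
- If $|z|\ge\beta$, then $N|\tanh z|\ge2\sqrt{\Lambda N}$, so $S_N$ has the sign of $z$.
- If $|z|\ge16\beta$, then $|S_N|>(32-2)\sqrt{\Lambda N}$, so there is an alarm.

*Trajectory risks.* In case 1, outside the failure event there is no alarm and $\omega=y$. The log-likelihood ratio is then zero, so $L_i\le\delta_0B$.

In case 2, outside the failure event there is an alarm and $\omega=y$. The answer phase then contributes zero, so $L_i\le W+\delta_0B$.

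In case 3, $\omega=-y$ with probability at least $1/2$. Each answer token then has local KL equal to $2\tanh1>3/2$. The chain rule gives $L_i\ge3b/4$.

*Arbitrary policies.* By Pinsker's inequality, two laws on $\{\pm1\}$ with means $\alpha,\alpha'$ have KL at least $(\alpha-\alpha')^2/2$. Every trajectory has exactly $b$ answer tokens, and the state determines whether a step belongs to the answer phase. The chain rule and Jensen's inequality therefore give

$$
L(\pi)\ge\frac b2\big(\tanh1-\mathbb E_{P^\pi}[y\widehat y]\big)^2 .
$$

Since $\tanh1>3/4$, this implies (12). ∎

### C.3 Arbitrary outputs

*Proof of Theorem 4.1.* Write $\gamma=2^{j-1}$ and use the MDP above with $J=4\gamma$. Let $q$ be the largest power of two with $\beta q^{2\gamma-1}\le R$. For large $C$, we have $32\le q\le RH$. Take $k,r,p$ from Lemma 4.4.

Suppose an efficient learner of exponent $\gamma$ achieves

$$
C_{\rm app}\le\frac{bq}{1024\,jW}. \tag{14}
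$$

We will contradict Assumption 4.1 with arity $k$, $\epsilon=1/4$, and $\nu=1/(qH)$. This proves the theorem, because $q>\frac12(R/\beta)^{1/(2\gamma-1)}$.

*The instance.* Given $(I_i,y_i)_{i\le m}$, let the prompt be uniform on $[m]$, and give prompt $i$ the label $y_i$. Index the coordinates by the subsets of $[n]$ of size at most $r$. Set $\theta_0=\theta_\emptyset$ and $\Theta=[-1,1]^d$.

List each $I_i$ in increasing order. For $U\subseteq[k]$, let $I_i(U)$ be the set of its entries in positions $U$. Since $k<Jr$, we can partition $[k]$ into sets $U_1,\dots,U_J$ of size at most $r$, some possibly empty. The scores of prompt $i$ are

$$
z(\theta)=\beta\sum_Uc_U\,\theta_{I_i(U)},\qquad z_l(\theta)=\theta_{I_i(U_l)} .
$$

All features have $\ell_1$ norm at most $R$. The instance has size polynomial in $n$, and teacher queries can be answered from the labels. By Lemma C.1, it is admissible in both the null and the planted case.

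We have $n\le d\le n^r+1$ and $\gamma r\le(k-1)/2$. The learner's bound $G$ on its queries or on its output length therefore satisfies

$$
G=d^{\gamma+o(1)}\le n^{k/2-1/2+o(1)}=o(m). \tag{15}
$$

*The test.* Run the learner, and estimate $\operatorname{corr}(\widehat\pi)=\mathbb E_{P^{\widehat\pi}}[y\widehat y]$ from $n$ rollouts. Answer "planted" if the estimate is at least $1/4$. This takes polynomial time, and the estimation error tends to zero in probability.

*Planted case.* Let $\vartheta_U=\prod_{v\in U}x_v$. Then $\vartheta_0=1$, $z(\vartheta)=\beta\,p(x_{I_i})$, and $\prod_lz_l(\vartheta)=\chi(x_{I_i})$. The vector $x_{I_i}$ is uniform. There are three kinds of prompts.

- The label is flipped. This has probability $\nu$, and $L_i(\vartheta)\le B$.
- The label is not flipped and $p(x_{I_i})=\chi(x_{I_i})$. Case 1 of Lemma C.1 applies.
- The label is not flipped and $p(x_{I_i})\ne\chi(x_{I_i})$. This has probability at most $j/q$. Here $|p(x_{I_i})|\ge q-1\ge16$, so case 2 applies.

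Consequently,

$$
\mathbb E[L(\vartheta)]\le\nu B+(RH)^{-2}+\frac{j(W+1)}q\le\frac{2jW}q .
$$

By Markov's inequality, $L^\star\le16jW/q$ with probability at least $7/8$. By (14), with probability at least $5/8$,

$$
L(\widehat\pi)\le b/64+10^{-3}\le b/32 .
$$

On this event, (12) gives $\operatorname{corr}(\widehat\pi)\ge1/2$. The test thus answers "planted" with probability at least $5/8-o(1)$.

*Null case.* Condition on the sets $I_i$, which determine the MDP and the features. We have

$$
\operatorname{corr}(\widehat\pi)=\frac1m\sum_{i=1}^my_i\alpha_i,\qquad\alpha_i=\mathbb E_{P^{\widehat\pi}}[\widehat y\mid i]\in[-1,1].
$$

The vector $\alpha$ depends on the labels only through the learner's output.

Suppose first that the learner makes at most $G$ queries. Each query reveals at most the label of the queried prompt. Given the learner's coins and these labels, $\alpha$ is fixed, and the other labels are independent and uniform. The queried prompts contribute at most $G/m$ to the correlation. The others contribute a centered variable of variance at most $1/m$.

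Suppose instead that the output has at most $G$ bits. For each fixed string, Hoeffding's inequality gives $\mathbb P\{\operatorname{corr}>1/8\}\le e^{-m/128}$. There are fewer than $2^{G+1}$ strings.

In either case, (15) gives $\mathbb P\{\operatorname{corr}(\widehat\pi)>1/8\}=o(1)$. The test has advantage at least $5/8-o(1)$, which contradicts Assumption 4.1. ∎

*Proof of Theorem 4.2.* We use the same reduction with a single phase. Set $\beta=6/\sqrt H$, and let $q$ be the largest power of two with $\beta q^{2\gamma-1}\le R$. For large $H$, we have $\beta\le1$ and $q\ge32$. Define $j,k,r,\Theta$, and $z(\theta)$ as above, and take $\nu=1/q$. All $H$ tokens have student logit $z(\theta)$ and teacher logit $\beta y$. Let $\widehat y=\operatorname{sign}(S_H)$.

Since $\tanh\beta\ge3/\sqrt H$, Hoeffding's inequality gives $\mathbb E_{P^{\pi^\star}}[y\widehat y]\ge1-2e^{-9/2}>0.97$. Total variation distance is at most $D_{\rm H}$. Hence

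$$
D_{\rm H}^2(P^\pi,P^{\pi^\star})\le1/25\quad\Longrightarrow\quad\operatorname{corr}(\pi)\ge0.97-2/5>1/2 .
$$

In the planted case, $\pi_\vartheta$ equals the teacher on every prompt whose label is not flipped and on which $p=\chi$. Thus

$$
\mathbb E\big[D_{\rm H}^2(P^{\pi_\vartheta},P^{\pi^\star})\big]\le2(\nu+j/q)\le4j/q .
$$

With probability at least $7/8$, the best student has risk at most $32j/q$. If $C_{\rm app}\le q/(1000j)$, then the learner has risk at most $0.033<1/25$ with probability at least $5/8$. The test and the null case are unchanged, so this contradicts Assumption 4.1. We conclude that

$$
C_{\rm app}>\frac q{1000j}\ge c\,(R\sqrt H)^{1/(2\gamma-1)}.\qquad∎
$$

### C.4 Proper learners

We use the following consequence of Dinur et al. (2005). Fix $k\ge3$, and consider $k$-uniform hypergraphs with a probability distribution $\mu$ on the vertices. It is NP-hard to distinguish those that have a vertex cover of weight at most $2/k$ from those in which every vertex cover has weight at least $3/4$. Their reduction gives the stronger gap $1/(k-1)+\epsilon$ versus $1-\epsilon$.

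*Proof of Theorem 4.3.* Use the MDP of Section C.2 with $J=1$. Let $k=\lfloor R/(2\beta)\rfloor$. For large $C$, we have $9\le k\le RH$.

Given a hypergraph, take its vertices as prompts, with distribution $\mu$ and all labels equal to $+1$. Let

$$
\Theta=\Big\{\theta:\ \theta_0=1,\ \ 0\le\theta_v\le1,\ \ \sum_{v\in e}\theta_v\ge1\text{ for every edge }e,\ \ \sum_v\mu(v)\theta_v\le\frac2k\Big\}.
$$

If $\Theta$ is empty, there is no small cover, and linear programming detects this. Otherwise, give prompt $v$ the scores $z(\theta)=\beta(\theta_0-2k\theta_v)\in[-R,R]$ and $z_1(\theta)=\theta_0$.

Define $F(\theta)=\mu\{v:1/k\le\theta_v\le4/k\}$. The prompts counted by $F$ have $z(\theta)\in[-7\beta,-\beta]$. Case 3 of Lemma C.1 therefore gives $L(\theta)\ge\frac34b\,F(\theta)$.

Suppose every cover has weight at least $3/4$. For each $\theta\in\Theta$, the set $\{v:\theta_v\ge1/k\}$ is a cover. Markov's inequality gives $\mu\{v:\theta_v>4/k\}\le1/2$. Hence $F(\theta)\ge1/4$ throughout $\Theta$.

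Suppose instead that some cover has weight at most $2/k$. Its indicator vector, together with $\theta_0=1$, lies in $\Theta$. Case 1 of Lemma C.1 applies outside the cover. Case 2 applies on the cover, where $|z|=(2k-1)\beta\ge16\beta$. Thus

$$
L^\star\le(RH)^{-2}+\frac{2(W+1)}k\le\frac{3W}k .
$$

If $C_{\rm app}\le bk/(24W)$, then with probability at least $3/4$ the learner has $L(\widehat\theta)\le b/8+10^{-3}<3b/16$. This implies $F(\widehat\theta)<1/4$.

Testing whether $F(\widehat\theta)<1/4$ would therefore solve an NP-hard problem in randomized polynomial time. Hence

$$
C_{\rm app}>\frac{bk}{24W}\gtrsim\frac{BR\sqrt H}{\log^{3/2}(RH)}.\qquad∎
$$

### C.5 A limitation of the construction

**Proposition C.2.** *Let $p$ have degree $r\ge1$ on $\{\pm1\}^k$, and suppose $\mathbb P\{p\ne\chi\}\le2^{-l-1}$ for some integer $1\le l\le k$. Then $\mathbb E[p^2]\ge\frac12(k/r)^l$.*

*Proof.* Let $U$ be a uniform $l$-subset of $[k]$, and let $\partial_Up$ be the derivative of the multilinear polynomial $p$ in the variables of $U$. By Parseval's identity,

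$$
\mathbb E[(\partial_Up)^2]=\sum_Vc_V^2\,\mathbb P\{U\subseteq V\}\le(r/k)^l\,\mathbb E[p^2].
$$

The value $\partial_Up(w)$ depends only on the values of $p$ at $2^l$ points, each of which is uniform. With probability at least $1/2$, $p=\chi$ at all of them. In that case $|\partial_Up(w)|=1$. ∎

If $k/r\ge2\gamma$ and the error probability is $\eta=2^{-l-1}$, the coefficients must therefore have total absolute value $\Omega_\gamma(\eta^{-\frac12\log_2(2\gamma)})$. No replacement for the polynomial in Lemma 4.4 can make our reduction give a fixed power of $H$ for all exponents $\gamma$.
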